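# Bootstrapping after Cross-Validation without a Score Markup and under Minimal Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chetverikov and Sørensen tune $\ell_1$-penalized M-estimators with $c_0$ times a bootstrap quantile of the maximal score. Their convergence rates require $c_0>1$ and, with $s_0$ non-zero coefficients, $s_0^2\ln p=o(n)$. We relax both requirements. Under a regularity condition met in all of their examples, we obtain the same $\ell_1$ and $\ell_2$ rates for every $c_0\ge1$, with no logarithmic loss at $c_0=1$. We also show that the estimator is insensitive to $c_0$ near one, which explains a puzzle they raise. The sparsity condition becomes $s_0\ln p=o(n)$ if $c_0>1$ or if $p$ is polynomial in $n$. Counterexamples show that the rates can fail for every $c_0<1$, and at $c_0=1$ without the regularity condition.

## 1 Introduction

An $\ell_1$-penalized estimator can only be used once its penalty parameter has been chosen. Chetverikov and Sørensen (2025), henceforth CS, give a data-driven choice for general convex losses, called bootstrapping after cross-validation (BCV). In this paper, we strengthen their main theorem on this method.

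We consider a parameter
$$\theta_0=\operatorname*{argmin}_{\theta\in\Theta}\mathrm E[m(X^\top\theta,Y)],\tag{1.1}$$
where $X\in\mathbb R^p$ and the loss $m$ is convex, but possibly non-smooth, in its first argument. Given $n$ independent copies of $(X,Y)$, the $\ell_1$-penalized M-estimators are the elements of
$$\widehat\Theta(\lambda):=\operatorname*{argmin}_{\theta\in\Theta}\Big\{\frac1n\sum_{i=1}^n m(X_i^\top\theta,Y_i)+\lambda\|\theta\|_1\Big\}.\tag{1.2}$$
Call $U:=m_1'(X^\top\theta_0,Y)$ the residual and $S:=n^{-1}\sum_iU_iX_i$ the score. The BCV method computes an estimate $\widehat q$ of the $(1-\alpha)$-quantile of $\|S\|_\infty$ and sets $\lambda=c_0\widehat q$, for a user-chosen markup $c_0$.

Suppose that $\sum_j|\theta_{0,j}|^q\le s_q$, and let $\bar\eta_n:=\sqrt{\ln(pn)/n}$. Theorem 4.1 of CS gives the $\ell_2$ rate $(s_q\bar\eta_n^{2-q})^{1/2}$ and the $\ell_1$ rate $s_q\bar\eta_n^{1-q}$, provided that $c_0>1$, $\alpha\to0$, $\ln(1/\alpha)\lesssim\ln(pn)$, and
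$$D_ns_q\bar\eta_n^{1-q}\to0,\qquad D_n^4s_q\bar\eta_n^{2-q}\ln^4(pn)\ln^2n\to0,\qquad \widetilde B_n^4\ln^7(pn)/n\to0.\tag{1.3}$$
Here $D_n=n^{1/r}B_n$, and $B_n,\widetilde B_n\ge1$ are moment bounds.

Two restrictions stand out. First, the underlying error bounds diverge as $c_0\downarrow1$, although in simulations $c_0=1$ does as well as $c_0=1.1$. CS (Section 6.3.2) describe this discrepancy as a puzzle and as a key challenge for the literature. Second, for $q=0$, (1.3) requires $s_0^2\ln p=o(n)$, whereas the $\ell_2$ rate suggests that $s_0\ln p=o(n)$ should be enough.

Our Theorem 4.1 addresses both. Under the assumptions of CS, it drops the first and third conditions in (1.3) and weakens the second. Under one more assumption, which holds in all the examples they verify, it shows the following.

- For $c_0>1$, the only restriction on sparsity is that the $\ell_2$ rate tends to zero.
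- Both rates hold at $c_0=1$. If $p$ is polynomial in $n$, no further growth condition is needed. In general, a condition weaker than (1.3) suffices.
- Changing the markup from $1$ to $c_0$ moves the estimator by at most $C(c_0-1)+o_{\mathrm P}(1)$ times the $\ell_2$ rate.

We also replace $\ln(pn)$ by $\ln(p/\alpha)$ in the rates, and we allow a fixed $\alpha$ when $p\to\infty$. Theorem 4.2 shows that the range $c_0\ge1$ is best possible. It also shows that the added assumption cannot be omitted: read with $c_0=1$, the theorem of CS is false.

The main idea is as follows. At $c_0=1$, only a fraction of order $1/\ln p$ of the penalty is left over after the score has been dominated. We therefore expand the criterion around the minimizer of a penalized *population* criterion, rather than around $\theta_0$. The squared first-order term at that point is smaller by a factor $\ln p$, and the two logarithms cancel.

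A markup is part of the standard analysis of $\ell_1$ penalties (Bickel et al., 2009; Belloni and Chernozhukov, 2011; Negahban et al., 2012). The scaling $s_0\ln p=o(n)$ is known, with penalties that involve unspecified constants, for generalized linear models with sub-Gaussian regressors (Negahban et al., 2012) and for globally Lipschitz losses (Alquier et al., 2019). Our Lipschitz minorants are a variant of the truncation arguments used in that literature.

More is known for the LASSO. Bellec et al. (2018) and Lecué and Shang (2026) obtain sharp rates under Gaussian noise, and Lederer and Vogt (2021) study bootstrap tuning. Sun and Zhang (2013) and Bellec (2018) handle penalties below the universal level by bounding the soft-thresholded score. We borrow this device, and Theorem 4.2(a) is an instance of Bellec's noise barrier. We also borrow the comparison with a noiseless solution at a smaller penalty from van de Geer (2018), who uses it for the prediction error. Even for the LASSO, however, we know of no earlier $\ell_1$ bound of the exact order at $c_0=1$ that covers correlated regressors and all sparsity levels.

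Section 2 lists examples. Section 3 gives error bounds that are uniform over a range of penalties, and Section 4 applies them to BCV. Proofs are in the appendices.

### Notation

We write $\mathbb E_n$ and $\mathbb E_I$ for averages over the sample and over a subsample $I$. The symbol $m_1'$ denotes the right derivative in the first argument, and $\bar\Phi$ is the standard normal upper tail. Constants $c,C>0$ do not depend on $n$ and may change from line to line. We write $a_n\lesssim b_n$ if $a_n/b_n$ is bounded, and $\lesssim_{\mathrm P}$ if it is bounded in probability. "With probability approaching one" is abbreviated wpa1.

The distribution of $(X,Y)$, the dimension $p\ge2$ and the level $\alpha\in(0,1/4]$ may depend on $n$. Throughout,
$$\zeta_n:=\ln(p/\alpha)\to\infty,\qquad \zeta_n\lesssim\ln(pn),\qquad\eta_n:=\sqrt{\zeta_n/n}.$$
As in CS, minimizers are assumed to exist.

## 2 Examples

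The following are the examples for which CS verify their assumptions. In Appendix A, we show that the same low-level conditions imply our additional assumption.

**Example 1 (Binary and Ordered Response).** Let $F$ be the logistic or the normal distribution function, and let $-\infty=\gamma_0<\dots<\gamma_{V+1}=\infty$ be known. For $y\in\{0,\dots,V\}$, the loss is $m(t,y)=-\ln\big(F(\gamma_{y+1}-t)-F(\gamma_y-t)\big)$. Logit and probit correspond to $V=1$. ∎

**Example 2 (Expectiles).** The loss is $m(t,y)=|\tau-\mathbf 1(y<t)|(y-t)^2$ with $\tau\in(0,1)$. The LASSO corresponds to $\tau=1/2$. ∎

**Example 3 (Censored Panels).** For $y\in[0,\infty)^2$, the trimmed least squares loss of Honoré (1992) has derivative $2(\operatorname{median}\{-y_2,t,y_1\}-y_1+y_2)$. His trimmed LAD loss is non-smooth. Its derivative, where it exists, is the sign of the same expression. ∎

## 3 Bounds on Estimation Error

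In this section, we identify a critical penalty level and bound the estimation error above it and at it. Define
$$\mathcal E(\delta):=\mathrm E[m(X^\top(\theta_0+\delta),Y)-m(X^\top\theta_0,Y)],\qquad V_\delta:=m_1'(X^\top(\theta_0+\delta),Y)-U.$$

**Assumption 3.1 (Parameter Space and Loss).** The set $\Theta$ is convex and contains the closed Euclidean ball of constant radius $c_L\in(0,1]$ around $\theta_0$. Each $m(\cdot,y)$ is convex. For each $\theta\in\Theta$, $m(X^\top\theta,Y)$ is integrable, and $m(\cdot,Y)$ is almost surely differentiable at $X^\top\theta$.

**Assumption 3.2 (Margin).** For a constant $c_M>0$, $\mathcal E(\delta)\ge c_M\|\delta\|_2^2$ whenever $\|\delta\|_2\le c_L$.

**Assumption 3.3 (Local Loss).** There are constants $C_L$ and $r>4$, a sequence $B_n\ge1$ and a function $L=L(X,Y)\ge1$ such that:

1. $m(\cdot,Y)$ is $L$-Lipschitz within distance $c_L$ of $X^\top\theta_0$, with $\max_j\mathrm E[L^2X_j^2]\le C_L^2$ and $\mathrm E[L^r\|X\|_\infty^r]\le B_n^r$;
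2. $\mathrm E[|m(X^\top(\theta_0+\delta),Y)-m(X^\top\theta_0,Y)|^2]\le C_L^2\|\delta\|_2^2$ whenever $\|\delta\|_2\le c_L$;
3. $\mathrm E[V_\delta^2]\le C_L^2\|\delta\|_2$ whenever $\|\delta\|_2\le c_L$.

**Assumption 3.4 (Sparsity and Residuals).** For a constant $q\in[0,1]$ and a sequence $s_q\ge1$, $\sum_j|\theta_{0,j}|^q\le s_q$, where $0^0:=0$. For a constant $c_U>0$, $\sigma_j^2:=\mathrm E[U^2X_j^2]\ge c_U^2$ for all $j$.

These assumptions are all made by CS, except that they only take $\theta_0$ to be interior to $\Theta$. Remark B.1 covers that case. The next assumption is the additional one. Let $\psi(t,x):=\mathrm E[m_1'(t,Y)\mid X=x]$.

**Assumption 3.5 (Regularity).** There are constants $c_R,C_R>0$ and a function $w$ with values in $[0,C_R]$ such that, for all $\delta$, $x$, $y$ and $t<t'$:

1. $\mathrm E[(X^\top\delta)^4]\le C_R\|\delta\|_2^4$;
2. $m_1'(t',y)-m_1'(t,y)\le C_R(1+t'-t)$ and $\psi(t',x)-\psi(t,x)\le C_R(t'-t)$;
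3. $\mathrm E[w(X)(X^\top\delta)^2]\ge c_R\|\delta\|_2^2$, and $\psi(t',x)-\psi(t,x)\ge w(x)(t'-t)$ if $t$ and $t'$ are within $c_R$ of $x^\top\theta_0$.

Part 1 is used by CS for their post-penalized estimator. Parts 2 and 3 bound the curvature of the *expected* loss, so the loss itself may have kinks.

Define the effective sparsity, the $\ell_2$ rate and the envelope by
$$s:=s_q\eta_n^{-q},\qquad u_n:=\sqrt s\,\eta_n=\sqrt{s_q\eta_n^{2-q}},\qquad D_n:=n^{1/r}B_n.$$
The critical penalty is the Bonferroni level $\lambda_n$, defined by
$$2\sum_{j=1}^p\bar\Phi(\sqrt n\lambda_n/\sigma_j)=\alpha.\tag{3.1}$$
Since $c_U\le\sigma_j\le C_L$, we have $\lambda_n\asymp\eta_n$. Our basic growth condition is
$$u_n\to0\qquad\text{and}\qquad D_n^4\ln^3(pn)/n\to0.\tag{3.2}$$
Its second part does not involve sparsity.

**Theorem 3.1 (Error Bounds above the Critical Level).** *Let Assumptions 3.1–3.4 and (3.2) hold, and let $1<\underline c\le\bar c$ be constants. Then, uniformly over $\lambda\in[\underline c\lambda_n,\bar c\lambda_n]$ and $\widehat\theta\in\widehat\Theta(\lambda)$,*
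$$\|\widehat\theta-\theta_0\|_2\lesssim_{\mathrm P}u_n,\qquad\|\widehat\theta-\theta_0\|_1\lesssim_{\mathrm P}s\eta_n,\tag{3.3}$$
*and $\mathcal E(\widehat\theta-\theta_0)\lesssim_{\mathrm P}u_n^2$.*

The next theorem reaches the critical level and goes slightly below it. It does not require the penalty to dominate the score.

**Theorem 3.2 (Error Bounds at the Critical Level).** *Let Assumptions 3.1–3.5 and (3.2) hold, let $\bar c>1$ be a constant, and let $\epsilon_n$ be a non-random sequence with*
$$\epsilon_n\to0,\qquad u_n=o(\epsilon_n^2),\qquad1\le\epsilon_n\zeta_n\le O(1)+o(\ln(\mathrm es)).\tag{3.4}$$
*Then (3.3) holds uniformly over $\lambda\in[(1-\epsilon_n)\lambda_n,\bar c\lambda_n]$ and $\widehat\theta\in\widehat\Theta(\lambda)$. Moreover, there are a constant $C$ and a non-random vector $\theta_*$, not depending on $\lambda$, such that, with the same uniformity,*
$$\|\widehat\theta-\theta_*\|_2\le\big(C|\lambda/\lambda_n-1|+o_{\mathrm P}(1)\big)u_n.\tag{3.5}$$

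## 4 Bootstrapping after Cross-Validation

In Section 4.1, we show that the BCV quantile is close to $\lambda_n$. In Section 4.2, we state the main theorem and the counterexamples.

### 4.1 The Penalty Level

We use the method of CS without modification. Partition the sample into folds $I_1,\dots,I_K$. For each $\lambda$ in a grid $\Lambda_n$, let $\widehat\theta_k(\lambda)$ solve (1.2) on $I_k^c$, chosen as a measurable function of that subsample. Let $\widehat\lambda^{\rm cv}$ minimize $\sum_k\sum_{i\in I_k}m(X_i^\top\widehat\theta_k(\lambda),Y_i)$ over $\Lambda_n$, and set
$$\widehat U_i:=m_1'(X_i^\top\widehat\theta_k(\widehat\lambda^{\rm cv}),Y_i),\qquad i\in I_k.$$
With independent standard normal multipliers $e_i$, define
$$\widehat q:=(1-\alpha)\text{-quantile of }\|\mathbb E_n[e_i\widehat U_iX_i]\|_\infty\text{ given the data}.$$

**Assumption 4.1 (Folds and Grid).** The number $K\ge2$ is constant, $\min_k|I_k|\ge c_Dn$, and $\Lambda_n=\{C_\Lambda a^l:a^l\ge c_\Lambda/n,\ l=0,1,\dots\}$, for constants $c_D,a\in(0,1)$ and $c_\Lambda,C_\Lambda>0$.

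This assumption is also taken from CS. Let $v_n:=u_n+\sqrt{\ln n/n}$.

**Lemma 4.1 (Location of the BCV Quantile).** *Let Assumptions 3.1–3.4, 4.1 and (3.2) hold. Set $\rho_n:=\sqrt{v_n}$ if Assumption 3.5 holds, and $\rho_n:=D_n\sqrt{v_n\ln n}$ otherwise. If $\rho_n\to0$, then, for a constant $C_0\ge1$,*
$$|\widehat q/\lambda_n-1|\le C_0/\zeta_n+O_{\mathrm P}(\rho_n).$$

The proof uses no central limit theorem. It rests on the observation that Assumption 3.3.2 bounds the largest eigenvalue of $\mathrm E[U^2XX^\top]$, which makes the union bound sharp up to a constant.

### 4.2 Convergence Rates

Let $\kappa_n:=\max\{1,\zeta_n/\ln(\mathrm es)\}$. The following is our main result.

**Theorem 4.1 (Convergence Rates: BCV Method with $c_0\ge1$).** *Let Assumptions 3.1–3.4, 4.1 and (3.2) hold, and let $c_0$ be a constant. Then*
$$\sup_{\widehat\theta\in\widehat\Theta(c_0\widehat q)}\|\widehat\theta-\theta_0\|_2\lesssim_{\mathrm P}\sqrt{s_q\eta_n^{2-q}}\qquad\text{and}\qquad\sup_{\widehat\theta\in\widehat\Theta(c_0\widehat q)}\|\widehat\theta-\theta_0\|_1\lesssim_{\mathrm P}s_q\eta_n^{1-q}$$
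*in each of the following cases:*

*(i) $c_0>1$ and $D_n^4u_n^2\ln^2n\to0$;*

*(ii) $c_0>1$ and Assumption 3.5 holds;*

*(iii) $c_0\ge1$, Assumption 3.5 holds, and $u_n\kappa_n^2\to0$.*

*In case (iii), the rates are uniform over $c_0\in[1,\bar c]$ for any constant $\bar c$. In addition, uniformly over such $c_0$, over $\widehat\theta\in\widehat\Theta(c_0\widehat q)$ and over $\widehat\theta'\in\widehat\Theta(\widehat q)$,*
$$\|\widehat\theta-\widehat\theta'\|_2\le\big(C(c_0-1)+o_{\mathrm P}(1)\big)u_n.\tag{4.1}$$

**Remark 4.1 (Comparison with CS).** We have $\eta_n\lesssim\bar\eta_n$ and $\kappa_n\lesssim\ln(pn)$. Also, $s_q\bar\eta_n^{2-q}\ge\bar\eta_n^2$ once $\bar\eta_n\le1$. Hence the second condition in (1.3) alone implies (3.2) and the growth conditions in (i) and (iii). Together with Remark B.1, case (i) therefore contains Theorem 4.1 of CS. They note that the first condition in (1.3), which excludes $q=1$, can be dropped for globally Lipschitz losses. Here it is dropped for all losses. ∎

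**Remark 4.2 (Minimal Sparsity).** If $\ln p\lesssim\ln n$, the growth condition in (iii) follows from (3.2). Indeed, $\kappa_n\lesssim1$ when $s\ge\sqrt n$, and $u_n^2\kappa_n^4\lesssim\ln^5n/\sqrt n$ otherwise. Thus, in (ii), and in (iii) with polynomial $p$, sparsity is restricted only by $u_n\to0$.

For $q=0$ and $\ln(1/\alpha)\lesssim\ln p$, this reads $s_0\ln p=o(n)$. Without it, no estimator is uniformly consistent in Gaussian linear regression with $p\ge n^2$ (Raskutti et al., 2011). We do not know whether $\kappa_n$ can be removed from (iii) when $p$ grows faster than every power of $n$. ∎

Neither the range of markups nor the extra assumption in (iii) is an artifact of the proof.

**Theorem 4.2 (Sharpness).** *Let $p=\lceil\sqrt n\rceil$, $\alpha=0.1/\ln n$ and $\theta_0=(1,0,\dots,0)^\top$, so that both rates equal $\eta_n\asymp\bar\eta_n$. Let Assumption 4.1 hold. There are two models, each satisfying Assumptions 3.1–3.4 and the distributional and growth conditions of Theorem 4.1 in CS, with the following properties.*

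*(a) In the first model, Assumption 3.5 holds. For each constant $c_0\in(0,1)$, there is $\gamma>0$ such that $\inf_{\widehat\theta\in\widehat\Theta(c_0\widehat q)}\|\widehat\theta-\theta_0\|_2\ge n^\gamma\eta_n$ wpa1.*

*(b) In the second model, parts 2 and 3 of Assumption 3.5 hold, but $\inf_{\widehat\theta\in\widehat\Theta(\widehat q)}\|\widehat\theta-\theta_0\|_1/\eta_n\to\infty$ in probability.*

# Appendices

## A Verification of High-Level Assumptions

**Lemma A.1 (Sufficient Conditions for Regularity).** *Suppose that $\mathrm E[(X^\top\delta)^2]\ge c_{ev}\|\delta\|_2^2$ and $\mathrm E[(X^\top\delta)^4]\le C_{ev}^2\|\delta\|_2^4$ for all $\delta$, and that $\mathrm E[(X^\top\theta_0)^2]\le C$. Suppose also that the following hold, with constants independent of $n$, $x$ and $y$.*

*(a) Either $m_1'(\cdot,y)$ is Lipschitz, or $m_1'$ is bounded and $\psi(\cdot,x)$ is Lipschitz.*

*(b) Either $\partial\psi/\partial t$ is bounded away from zero on each bounded set of $t$, or there is a set $\mathcal G$ with $\mathrm P(X\notin\mathcal G)\le c_{ev}^2/(8C_{ev}^2)$ such that $\partial\psi/\partial t\ge c$ for $x\in\mathcal G$ and almost every $t$ within $c$ of $x^\top\theta_0$.*

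*Then Assumption 3.5 holds.*

Under the distributional conditions of their Corollary A.1, which include the moment bounds above, CS (Appendix A.2) verify their high-level assumptions for Examples 1–3. In doing so, they also establish (a) and (b). Trimmed LAD satisfies the second alternative in (a), and the other losses satisfy the first. Examples 1 and 2 satisfy the first alternative in (b), and Example 3 satisfies the second. Assumption 3.5 thus adds no restriction in these examples.

*Proof of Lemma A.1.* Parts 1 and 2 are immediate. By Markov's inequality, the first alternative in (b) implies the second, with $\mathcal G=\{|x^\top\theta_0|\le T\}$ for a large constant $T$. Take $w=c\mathbf 1_{\mathcal G}$. By the Cauchy–Schwarz inequality,
$$\mathrm E[\mathbf 1_{\mathcal G}(X)(X^\top\delta)^2]\ge c_{ev}(1-8^{-1/2})\|\delta\|_2^2,$$
which gives part 3. ∎

## B Proofs for Statements in Main Text

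We take $n$ large throughout, and begin with some elementary facts. Since $L\ge\max\{1,|U|\}$, the variables $\max_i\|X_i\|_\infty$, $\max_i\|U_iX_i\|_\infty$ and $\max_i\|L_iX_i\|_\infty$ have $r$th moments at most $D_n^r$. By (3.2), $\eta_n\to0$, so $s\ge1$ and
$$u_n\ge n^{-1/2},\qquad D_n^2\eta_n^2=o(n^{-1/2}).\tag{B.1}$$

Difference quotients of a convex function are monotone. By dominated convergence, $\mathcal E$ is therefore differentiable for $\|\delta\|_2<c_L$, with gradient $\mathrm E[(U+V_\delta)X]$. This gradient vanishes at zero. Applying Fatou's lemma to Assumption 3.3.2 as well, we get
$$\mathrm E[UX]=0,\qquad\mathrm E[(UX^\top\delta)^2]\le C_L^2\|\delta\|_2^2\quad\text{for all }\delta.\tag{B.2}$$

At most $s$ coordinates of $\theta_0$ exceed $\eta_n$ in absolute value, and the others have $\ell_1$ norm at most $s\eta_n$. Hence
$$\|\theta_0+\delta\|_1-\|\theta_0\|_1\ge\|\delta\|_1-2\sqrt s\|\delta\|_2-2s\eta_n.\tag{B.3}$$

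### B.1 Proofs for Section 3

Let $b(t):=m(X^\top\theta_0+t,Y)-m(X^\top\theta_0,Y)-Ut\ge0$. Let $\nu_j:=n\lambda_n/\sigma_j^2$ and $\pi_j:=\exp(-\nu_j\lambda_n/2)$. Uniformly in $j$, we have $\nu_j\lambda_n\asymp\zeta_n$ and $\nu_j^2\asymp n\zeta_n$. Since $\mathrm e^{-x^2/2}\le C(1+x)\bar\Phi(x)$ for $x\ge0$, (3.1) gives
$$\textstyle\sum_j\pi_j\le C\sqrt{\zeta_n}.\tag{B.4}$$
We use three lemmas, which are proved at the end of this subsection. Each assumes the conditions of Theorem 3.1.

**Lemma B.1 (Lipschitz Minorant).** *There is a function $\underline b$, depending on $(X,Y)$ and $CL$-Lipschitz on all of $\mathbb R$, such that $0\le\underline b\le b$ and $\mathrm E[\underline b(X^\top\delta)]\ge\mathcal E(\delta)/2$ whenever $\|\delta\|_2\le c_L/2$.*

**Lemma B.2 (Score Tails).** *Let $Z_1,\dots,Z_n$ be i.i.d. in $\mathbb R^p$, and let $\xi:=(\mathbb E_n-\mathrm E)[Z_i]$. Suppose that a sequence $\epsilon\in(0,1)$ satisfies*
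$$\mathrm E[Z_{i,j}^2]\le(1+\epsilon)\sigma_j^2\ \text{ for all }j,\qquad\eta_n^2\,\mathrm E[\max_i\|Z_i\|_\infty^2]=o(\epsilon^2).$$
*Then there is an event $\mathscr T$ with $\mathrm P(\mathscr T)\to1$ such that, for all $j$,*
$$\mathrm E\big[\mathrm e^{\nu_j(|\xi_j|-\lambda_n)}\mathbf 1_{\mathscr T}\big]\le2\pi_j\mathrm e^{C\epsilon\zeta_n}.$$

**Lemma B.3 (Residual Increments).** *Let Assumption 3.5 hold, and let $\mathcal N$ be a finite non-random set of vectors with $\ell_2$ norm at most $v\le1$. Then each $\delta\in\mathcal N$ satisfies $\|\mathrm E[V_\delta X]\|_2\le Cv$ and $\max_j\mathrm E[V_\delta^2X_j^2]\le Cv$. Moreover,*
$$\mathrm E\Big[\max_{i\le n,\ \delta\in\mathcal N}V_{\delta,i}^2\|X_i\|_\infty^2\Big]\le CD_n^2\big(1+\sqrt{n|\mathcal N|}\,v^2\big).$$

In the next two proofs, $A\ge1$ is a large fixed number, and the constants $c,C,C_1$ do not depend on it.

*Proof of Theorem 3.1.* Apply Lemma B.2 with $Z_i=U_iX_i$ and $\epsilon=\sqrt{D_n\eta_n}\to0$. By Markov's inequality and (B.4),
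$$\mathrm P\big(\|S\|_\infty>(1+\underline c)\lambda_n/2\big)\le o(1)+C\sqrt{\zeta_n}\,\mathrm e^{-c\zeta_n+C\epsilon\zeta_n}\to0.$$
We work on the complementary event. Fix $\lambda$ in the stated range and $\widehat\theta\in\widehat\Theta(\lambda)$. Let $\delta$ be the radial projection of $\widehat\theta-\theta_0$ onto the ball $\{\|\delta\|_2\le Au_n\}$. By convexity, the criterion in (1.2) is no larger at $\theta_0+\delta$ than at $\theta_0$. With (B.3), this gives
$$\mathbb E_n[b_i(X_i^\top\delta)]+(\lambda-\|S\|_\infty)\|\delta\|_1\le2\lambda(\sqrt s\|\delta\|_2+s\eta_n)\le CAu_n^2.$$
Hence $\|\delta\|_1\le C_1As\eta_n$ and $\mathbb E_n[b_i(X_i^\top\delta)]\le CAu_n^2$.

Let $\Xi$ be the supremum of $|(\mathbb E_n-\mathrm E)[\underline b_i(X_i^\top\delta')]|$ over $\|\delta'\|_1\le C_1As\eta_n$. Lemma C.1 and (B.1) give $\mathrm E[\Xi]\le CAu_n^2$. So $\Xi\le A^{3/2}u_n^2$ with probability at least $1-C/\sqrt A$. On this event, by Lemma B.1,
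$$c_M\|\delta\|_2^2\le\mathcal E(\delta)\le2\mathbb E_n[b_i(X_i^\top\delta)]+2\Xi\le CA^{3/2}u_n^2.$$
For large $A$, this forces $\|\delta\|_2<Au_n$, so that $\delta=\widehat\theta-\theta_0$. The events used do not depend on $\lambda$ or $\widehat\theta$, and all three bounds follow. ∎

**Remark B.1 (Interior Parameter).** Suppose that $\theta_0$ is merely interior to $\Theta$, with Assumptions 3.2 and 3.3 imposed on $\Theta$ only, and that the first condition in (1.3) holds. In the proof of Theorem 4.1(i), the ball in Assumption 3.1 is needed only for Lemma B.1. The function $\underline b$ constructed below equals $b$ on $(-c_L,c_L)$. For the vectors $\delta$ in the preceding proof, the Cauchy–Schwarz and Markov inequalities then give
$$\mathcal E(\delta)-\mathrm E[\underline b(X^\top\delta)]\le2C_L\|\delta\|_2(B_n\|\delta\|_1/c_L)^{r/2}=o(u_n^2).$$
This bound can replace Lemma B.1, so case (i) remains valid. ∎

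*Proof of Theorem 3.2.* Write $\epsilon=\epsilon_n$ and $\lambda_*:=(1-2\epsilon)\lambda_n$. We proceed in four steps.

**Step 1: The population solution.** Let $\delta_*$ minimize $\mathcal E(\delta)+\lambda_*\|\theta_0+\delta\|_1$ over $\|\delta\|_2\le c_L/2$, and let $\theta_*:=\theta_0+\delta_*$. Comparing with $\delta=0$ and using (B.3),
$$c_M\|\delta_*\|_2^2+\lambda_*\|\delta_*\|_1\le2\lambda_*(\sqrt s\|\delta_*\|_2+s\eta_n).$$
Therefore
$$\|\delta_*\|_2\le Cu_n,\qquad\|\delta_*\|_1\le Cs\eta_n.\tag{B.5}$$
In particular, the constraint does not bind.

Let $U_*:=U+V_{\delta_*}$ and $g:=\mathrm E[U_*X]$, and let $T$ be the support of $\theta_*$. The first-order conditions are $\|g\|_\infty\le\lambda_*$ and $g_j=-\lambda_*\operatorname{sgn}(\theta_{*,j})$ for $j\in T$. By (B.2) and Lemma B.3,
$$\|g\|_2^2\le Cs\lambda_n^2,\qquad\text{and hence}\qquad|T|\le Cs.\tag{B.6}$$

**Step 2: The score at $\theta_*$.** Let $\xi:=\mathbb E_n[U_{*,i}X_i]-g$ and $W_j:=(|\xi_j|+|g_j|-\lambda_*)_+$. We show that
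$$\|W\|_2^2\lesssim_{\mathrm P}s/n.\tag{B.7}$$
By Lemma B.3 and (3.4), $\mathrm E[U_*^2X_j^2]\le(\sigma_j+C\sqrt{u_n})^2\le(1+\epsilon)\sigma_j^2$. Using (B.1) as well,
$$\eta_n^2\,\mathrm E[\max_i\|U_{*,i}X_i\|_\infty^2]\le C\eta_n^2D_n^2(1+\sqrt n\,u_n^2)\le Cu_n=o(\epsilon^2).$$
So Lemma B.2 applies with $Z_i=U_{*,i}X_i$. Since $x_+^2\le\nu^{-2}\mathrm e^{\nu x}$ for $\nu>0$, it gives
$$\mathrm E[W_j^2\mathbf 1_{\mathscr T}]\le\frac C{n\zeta_n}\,\pi_j\exp(\nu_j|g_j|+C\epsilon\zeta_n).\tag{B.8}$$
We split the coordinates into three groups and count them using (B.6).

- At most $Cs$ coordinates have $|g_j|>\lambda_n/4$. For these we use $W_j\le|\xi_j|$ and $\mathrm E[\xi_j^2]\le C/n$. They contribute at most $Cs/n$.
- At most $Cs/\epsilon^2\le Cs\zeta_n^2$ coordinates have $\epsilon\lambda_n<|g_j|\le\lambda_n/4$. For these, $\pi_j\mathrm e^{\nu_j|g_j|}\le\mathrm e^{-\nu_j\lambda_n/4}\le\mathrm e^{-c\zeta_n}$. By (B.8) and $\epsilon\to0$, they contribute $o(s/n)$.
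- The remaining coordinates have $\nu_j|g_j|\le C\epsilon\zeta_n$. By (B.8) and (B.4), they contribute at most $C\mathrm e^{C\epsilon\zeta_n}/n$, which is $O(s/n)$ by (3.4).

This proves (B.7).

**Step 3: Curvature at $\theta_*$.** Define
$$b_*(t):=m(X^\top\theta_*+t,Y)-m(X^\top\theta_*,Y)-U_*t,\qquad\mathcal D:=\{\Delta:\|\Delta\|_2\le Au_n,\ \|\Delta\|_1\le As\eta_n\}.$$
We show that, wpa1,
$$\mathbb E_n[b_{*,i}(X_i^\top\Delta)]\ge\frac{c_R}4\|\Delta\|_2^2-\epsilon u_n^2\quad\text{for all }\Delta\in\mathcal D.\tag{B.9}$$
Put $h:=\epsilon\sqrt{u_n}$, so that $u_n=o(h)$ and $h=o(\epsilon^2)$. Let $\underline b_*(t):=b_*(\operatorname{median}\{-h,t,h\})$. Then $0\le\underline b_*\le b_*$, and $\underline b_*$ is Lipschitz with constant
$$H:=m_1'(X^\top\theta_*+h,Y)-m_1'(X^\top\theta_*-h,Y).$$
By Assumption 3.5.2, $H\le3C_R$ and $\mathrm E[H\mid X]\le2C_Rh$. Hence $\mathrm E[H^2X_j^2]\le Ch$, and Lemma C.1 and (B.1) give
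$$\mathrm E\Big[\sup_{\Delta\in\mathcal D}|(\mathbb E_n-\mathrm E)[\underline b_{*,i}(X_i^\top\Delta)]|\Big]\le CAu_n^2(h+D_n^2\eta_n^2)^{1/2}=o(\epsilon u_n^2).$$

For $\Delta\in\mathcal D$, let $\mathscr G$ be the event that $|X^\top\Delta|\le h$ and $|X^\top\delta_*|\le c_R/2$. By Chebyshev's inequality, $\mathrm P(\mathscr G^c)\to0$ uniformly over $\mathcal D$. On $\mathscr G$, integrating the inequality in Assumption 3.5.3 gives $\mathrm E[\underline b_*(X^\top\Delta)\mid X]\ge w(X)(X^\top\Delta)^2/2$. By the Cauchy–Schwarz inequality and Assumption 3.5.1,
$$\mathrm E[\underline b_*(X^\top\Delta)]\ge\tfrac12\big(c_R-C\,\mathrm P(\mathscr G^c)^{1/2}\big)\|\Delta\|_2^2\ge\frac{c_R}4\|\Delta\|_2^2.$$
The last two displays imply (B.9).

**Step 4: Conclusion.** We work on the event where (B.9) holds and $\|W\|_2^2\le\sqrt A\,s/n$. Its limiting probability is arbitrarily close to one for large $A$, and it does not depend on $\lambda$.

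Let $d:=\lambda-\lambda_*\in[\epsilon\lambda_n,\bar c\lambda_n]$. The increment of the criterion from $\theta_*$ to $\theta_*+\Delta$ is
$$F(\Delta)=\mathbb E_n[b_{*,i}(X_i^\top\Delta)]+\sum_j\Big\{(g_j+\xi_j)\Delta_j+\lambda\big(|\theta_{*,j}+\Delta_j|-|\theta_{*,j}|\big)\Big\}.$$
For $j\notin T$, the term in braces is at least $(d-W_j)|\Delta_j|$. For $j\in T$, we have $W_j=|\xi_j|$, and the term is at least $(\xi_j+d\operatorname{sgn}\theta_{*,j})\Delta_j\ge-(d+W_j)|\Delta_j|$. By (B.6) and (B.9), every $\Delta\in\mathcal D$ thus satisfies
$$F(\Delta)\ge\frac{c_R}4\|\Delta\|_2^2+d\|\Delta\|_1-\big(Cd\sqrt s+\|W\|_2\big)\|\Delta\|_2-\epsilon u_n^2.\tag{B.10}$$
Now $d^2s\le Cds\eta_n$. Since $\epsilon\zeta_n\ge1$, we also have
$$s/n=u_n^2/\zeta_n\le\epsilon u_n^2\le Cds\eta_n.$$
This is where the two logarithms cancel. Applying Young's inequality in (B.10), we obtain
$$F(\Delta)\ge\frac{c_R}8\|\Delta\|_2^2+d\|\Delta\|_1-C\sqrt A\,ds\eta_n.$$
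For large $A$, the right-hand side is positive if $\|\Delta\|_1=As\eta_n$. It is also positive if $\|\Delta\|_2=Au_n$, because $ds\eta_n\le Cu_n^2$. So $F>0$ on the boundary of $\mathcal D$.

As $F$ is convex and $F(0)=0$, every $\widehat\theta\in\widehat\Theta(\lambda)$ lies in $\theta_*+\mathcal D$. Together with (B.5), this proves (3.3). Finally, $F(\widehat\theta-\theta_*)\le0$ and (B.10) give
$$\|\widehat\theta-\theta_*\|_2\le C\big(d\sqrt s+\|W\|_2+\sqrt\epsilon\,u_n\big).$$
Since $d\le(|\lambda/\lambda_n-1|+2\epsilon)\lambda_n$ and $\|W\|_2=o_{\mathrm P}(u_n)$, (3.5) follows. ∎

We now prove the three lemmas.

*Proof of Lemma B.1.* Let $\tau:=16C_L^2/c_M$ and $H:=2L+\tau/c_L$. Define
$$\underline b(t):=\inf_{t'\in\mathbb R}\{b(t')+H|t-t'|\}.$$
This function is $H$-Lipschitz and lies between $0$ and $b$. It equals $b$ at any point where $b$ has a subgradient in $[-H,H]$.

Suppose that $\underline b(t)<b(t)$. Then $|t|\ge c_L$, since $b$ is $2L$-Lipschitz on $[-c_L,c_L]$. The subgradients at $t$ have the sign of $t$ and exceed $H$ in absolute value, so $b(2t)\ge H|t|\ge\tau$. Consequently,
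$$b(t)-\underline b(t)\le b(t)b(2t)/\tau\quad\text{for all }t.$$
By (B.2) and Assumption 3.3.2, $\mathrm E[b(X^\top\delta)]=\mathcal E(\delta)$ and $\mathrm E[b(X^\top\delta)^2]\le4C_L^2\|\delta\|_2^2$ for $\|\delta\|_2\le c_L$. For $\|\delta\|_2\le c_L/2$, the Cauchy–Schwarz inequality now yields
$$\mathcal E(\delta)-\mathrm E[\underline b(X^\top\delta)]\le8C_L^2\|\delta\|_2^2/\tau=c_M\|\delta\|_2^2/2\le\mathcal E(\delta)/2.\qquad∎$$

*Proof of Lemma B.2.* Let $M:=\epsilon/\eta_n$ and $\mathscr T:=\{\max_i\|Z_i\|_\infty\le M\}$. Markov's inequality gives $\mathrm P(\mathscr T)\to1$. The events that $i$ is the only index with $\|Z_i\|_\infty>M$ are disjoint. By independence,
$$n\,\mathrm P(\mathscr T)\,\mathrm E\big[\|Z_1\|_\infty\mathbf 1(\|Z_1\|_\infty>M)\big]\le\mathrm E[\max_i\|Z_i\|_\infty]=o(M).$$
Let $\widetilde Z_i:=Z_i\mathbf 1(\|Z_i\|_\infty\le M)$ and $\widetilde\xi:=(\mathbb E_n-\mathrm E)[\widetilde Z_i]$. On $\mathscr T$, it follows that $\nu_j|\xi_j-\widetilde\xi_j|\le\nu_jM/n\le C\epsilon$.

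Each of the $n$ centered summands of $\nu_j\widetilde\xi_j$ is bounded by $C\epsilon$. Their variances add up to at most $(1+\epsilon)\nu_j^2\sigma_j^2/n=(1+\epsilon)\nu_j\lambda_n$. Using $\mathrm e^x\le1+x+x^2\mathrm e^{|x|}/2$, we get
$$\mathrm E[\mathrm e^{\pm\nu_j\widetilde\xi_j}]\le\exp\big((1+C\epsilon)\nu_j\lambda_n/2\big).$$
Add the bounds for the two signs and multiply by $\mathrm e^{-\nu_j\lambda_n+C\epsilon}$. ∎

*Proof of Lemma B.3.* Given $X$, the sign of $V_\delta$ is fixed, because $m_1'$ is monotone. So Assumption 3.5.2 gives
$$|V_\delta|\le C_R(1+|X^\top\delta|),\qquad\mathrm E[|V_\delta|\mid X]\le C_R|X^\top\delta|.$$
For a unit vector $z$, we get $|\mathrm E[V_\delta X^\top z]|\le C_R\mathrm E[|X^\top\delta||X^\top z|]\le Cv$. Similarly, $\mathrm E[V_\delta^2X_j^2]\le C\mathrm E[(|X^\top\delta|+|X^\top\delta|^2)X_j^2]\le Cv$. Both bounds use Assumption 3.5.1. The same assumption gives $\mathrm E[\max_{i,\delta}V_{\delta,i}^4]\le C(1+n|\mathcal N|v^4)$. The last claim follows from the Cauchy–Schwarz inequality. ∎

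### B.2 Proofs for Section 4

Let $\Sigma:=\mathrm E[U^2XX^\top]$, $t_n:=\sqrt n\lambda_n$ and $\delta_{k,\lambda}:=\widehat\theta_k(\lambda)-\theta_0$. Note that $|\Lambda_n|\lesssim\ln n$. Since the Mills ratio is decreasing,
$$\bar\Phi(x)\ge\bar\Phi(y)\,\mathrm e^{(y^2-x^2)/2}\quad\text{for }0\le x\le y.\tag{B.11}$$
We use two lemmas, which are proved at the end of this subsection. The first follows the hold-out argument of CS, with Theorem 3.1 as the new input.

**Lemma B.4 (Cross-Validated Fits).** *Under Assumptions 3.1–3.4, 4.1 and (3.2), $\max_k\|\delta_{k,\widehat\lambda^{\rm cv}}\|_2\lesssim_{\mathrm P}v_n$.*

**Lemma B.5 (Gaussian Quantiles).** *Under Assumptions 3.1–3.4, there are constants $c,C$ with the following property. If a covariance matrix $\widehat\Sigma$ satisfies $\varrho:=\max_{j,l}|\widehat\Sigma_{jl}-\Sigma_{jl}|\le c$, then the $(1-\alpha)$-quantile $\widehat t$ of $\|\mathrm N(0,\widehat\Sigma)\|_\infty$ satisfies $|\widehat t/t_n-1|\le C(\varrho+1/\zeta_n)$.*

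*Proof of Lemma 4.1.* We first bound $\omega^2:=\max_j\mathbb E_n[(\widehat U_i-U_i)^2X_{i,j}^2]$. Fix $A$, and let
$$\mathcal N_k:=\{\delta_{k,\lambda}:\lambda\in\Lambda_n,\ \|\delta_{k,\lambda}\|_2\le Av_n\}.$$
This set is independent of the observations in $I_k$. By Lemma B.4, with limiting probability arbitrarily close to one for large $A$,
$$\omega^2\le\max_k\omega_k^2,\qquad\omega_k^2:=\max_{j,\ \delta\in\mathcal N_k}\mathbb E_{I_k}[V_{\delta,i}^2X_{i,j}^2].$$
Condition on the observations in $I_k^c$. By Assumption 3.3.3 and Markov's inequality,
$$\omega_k^2\le\max_{i\in I_k}\|X_i\|_\infty^2\sum_{\delta\in\mathcal N_k}\mathbb E_{I_k}[V_{\delta,i}^2]\lesssim_{\mathrm P}D_n^2v_n\ln n.$$
Under Assumption 3.5, we use (C.1) and Lemma B.3 instead. They bound the conditional expectation of $\omega_k^2$ by a constant times
$$v_n+D_n^2\big(1+\sqrt{n\ln n}\,v_n^2\big)\frac{\ln(pn)}n\lesssim v_n+n^{-1/2}+v_n^2\lesssim v_n,$$
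where we used (3.2). In both cases, $\omega\lesssim_{\mathrm P}\rho_n$.

Next, (C.1) and (B.1) give $\mathrm E[\max_j\mathbb E_n[U_i^2X_{i,j}^2]]\le C$. By symmetrization, (C.2) and the Cauchy–Schwarz inequality,
$$\mathrm E\Big[\max_{j,l}|(\mathbb E_n-\mathrm E)[U_i^2X_{i,j}X_{i,l}]|\Big]\le C\eta_n\,\mathrm E\Big[\max_i\|U_iX_i\|_\infty\max_j\mathbb E_n[U_i^2X_{i,j}^2]^{1/2}\Big]\le C\eta_nD_n.$$
Let $\widehat\Sigma:=\mathbb E_n[\widehat U_i^2X_iX_i^\top]$. Another application of the Cauchy–Schwarz inequality gives
$$\max_{j,l}|\widehat\Sigma_{jl}-\Sigma_{jl}|\lesssim_{\mathrm P}\eta_nD_n+\omega+\omega^2\lesssim_{\mathrm P}\rho_n,$$
since $\eta_nD_n\le n^{-1/4}\le\sqrt{v_n}$. Given the data, $\sqrt n\,\mathbb E_n[e_i\widehat U_iX_i]\sim\mathrm N(0,\widehat\Sigma)$. The claim follows from Lemma B.5. ∎

*Proof of Theorem 4.1.* Under Assumption 3.5, $\rho_n=\sqrt{v_n}\to0$. In case (i), $\rho_n^4\lesssim D_n^4(u_n^2+\ln n/n)\ln^2n\to0$. So Lemma 4.1 gives $\widehat q/\lambda_n\to1$ in probability in all cases. Cases (i) and (ii) now follow from Theorem 3.1 with $\underline c=(1+c_0)/2$ and $\bar c=2c_0$.

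In case (iii), $\kappa_n\le\zeta_n$ implies $\kappa_n^5/n\le u_n^2\kappa_n^4\to0$. Hence $\kappa_n^2\sqrt{\ln n/n}\to0$, and so $x_n:=(v_n\kappa_n^2)^{1/4}\to0$. Set
$$\epsilon_n:=C_0/\zeta_n+x_n/\kappa_n.$$
Then $\epsilon_n\to0$ and $\sqrt{v_n}=x_n^2/\kappa_n=o(\epsilon_n)$. Also, $1\le\epsilon_n\zeta_n\le C_0+x_n\ln(\mathrm es)$. Thus (3.4) holds.

By Lemma 4.1, wpa1, $c_0\widehat q\in[(1-\epsilon_n)\lambda_n,2\bar c\lambda_n]$ for all $c_0\in[1,\bar c]$. Theorem 3.2 gives the rates. Applying (3.5) at $\lambda=c_0\widehat q$ and at $\lambda=\widehat q$ gives (4.1). ∎

*Proof of Theorem 4.2.* We proceed in four steps.

**Step 1: The models.** For $y\in\mathbb R\times(0,\infty]$, let $m$ be the Huber loss determined by $m(y_1,y)=0$ and $m_1'(t,y)=\operatorname{median}\{-y_2,t-y_1,y_2\}$. Put $\beta:=\zeta_n^{-1/2}$ and $z:=(1,\beta,\dots,\beta)^\top$. Consider two types of observations.

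- Type 1 has $X\sim\mathrm N(0,I_p)$ and $Y=(X^\top\theta_0+\varepsilon,\infty)$, with an independent $\varepsilon\sim\mathrm N(0,1)$.
- Type 2 has $X=z$ and $Y=(1,1/\|z\|_2)$.

The first model uses only type 1, so it is Gaussian linear regression with square loss. The second model uses each type with probability $1/2$.

For type 2, $U=0$, and both the loss at $\theta_0+\delta$ and $V_\delta^2$ lie between $0$ and $|z^\top\delta|/\|z\|_2\le\|\delta\|_2$. Hence both models satisfy Assumptions 3.1–3.4 with $\Theta=\mathbb R^p$, $c_L=1$, $c_M=1/4$, $L=1+|Y_1-X^\top\theta_0|$, $q=0$, $s_0=1$, $r=8$ and $B_n\lesssim\sqrt{\ln n}$. The remaining moment conditions of CS are $\mathrm E[|UX_j|^4]\le\widetilde B_n^2$ and $\mathrm E[\|UX\|_\infty^4]\le\widetilde B_n^4$. They hold with $\widetilde B_n\lesssim\sqrt{\ln n}$, so (1.3) holds.

Parts 2 and 3 of Assumption 3.5 hold with $w(x)=\mathbf 1(x\ne z)$, and part 1 holds in the first model. In both models, $\rho_n$ decays polynomially in $n$. Lemma 4.1 therefore gives
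$$\widehat q=(1+o_{\mathrm P}(\beta))\lambda_n.\tag{B.12}$$

**Step 2: Near-maximal score coordinates.** For a non-random $x\in[\beta/4,1)$, let
$$J(x):=\{j\ge2:-S_j\ge(1-x)\lambda_n\}.$$
In each model, the $\sigma_j$ have a common value $\sigma$. Given the residuals, the $\sqrt nS_j$ are i.i.d. centered normal with variance $\mathbb E_n[U_i^2]=\sigma^2+O_{\mathrm P}(n^{-1/2})$. So $|J(x)|$ is conditionally binomial. By (3.1) and (B.11), its conditional mean is wpa1 at least
$$(p-1)\bar\Phi\big((1-x/2)t_n/\sigma\big)\ge\alpha\,\mathrm e^{2cx\zeta_n}/4.$$
Since $\ln(1/\alpha)=o(\sqrt{\zeta_n})$, Chebyshev's inequality gives
$$|J(x)|\ge\mathrm e^{cx\zeta_n}\quad\text{wpa1}.\tag{B.13}$$

**Step 3: Part (a).** Let $x:=(1-c_0)/3$, $\widehat\delta:=\widehat\theta-\theta_0$ and $G:=\mathbb E_n[X_iX_i^\top]$. The first-order conditions and (B.12) give $\|S+G\widehat\delta\|_\infty\le c_0\widehat q\le(1-2x)\lambda_n$ wpa1. Hence $(G\widehat\delta)_j\ge x\lambda_n$ for all $j\in J(x)$. Since $p/n\to0$, the operator norm of $G$ is at most $2$ wpa1. Thus $\|\widehat\delta\|_2\ge x\lambda_n|J(x)|^{1/2}/2$, and (B.13) proves (a).

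**Step 4: Part (b).** Fix $A$, and suppose that some $\widehat\theta\in\widehat\Theta(\widehat q)$ has $\|\widehat\delta\|_1\le A\lambda_n$. Then $|z^\top\widehat\delta|\le A\lambda_n<1/\|z\|_2$, so the type 2 observations are in the quadratic range of the loss.

The matrix $\mathbb E_n[X_iX_i^\top]$ differs from $(I_p+zz^\top)/2$ by $O_{\mathrm P}(\eta_n)$, uniformly over its entries. The gradient of the sample loss at $\widehat\theta$ is therefore
$$S+\tfrac12\widehat\delta+\tfrac12(z^\top\widehat\delta)z+R,\qquad\|R\|_\infty\lesssim_{\mathrm P}\eta_n^2.$$
Since $\widehat\theta_1>0$, its first coordinate equals $-\widehat q$. We have $S_1=o_{\mathrm P}(\lambda_n)$ and $|z^\top\widehat\delta-\widehat\delta_1|\le A\beta\lambda_n$. It follows that $z^\top\widehat\delta=-(1+o_{\mathrm P}(1))\lambda_n$.

Every other coordinate of the gradient is at least $-\widehat q$. By (B.12), uniformly in $j\ge2$,
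$$\tfrac12\widehat\delta_j\ge-S_j-\lambda_n+\big(\tfrac12-o_{\mathrm P}(1)\big)\beta\lambda_n.$$
So, outside an event of vanishing probability, $\widehat\delta_j\ge\beta\lambda_n/4$ for all $j\in J(\beta/4)$. By (B.13), $\beta|J(\beta/4)|\to\infty$ in probability, which contradicts $\|\widehat\delta\|_1\le A\lambda_n$. The probability that such a $\widehat\theta$ exists thus tends to zero, for every $A$. ∎

*Proof of Lemma B.4.* The critical level for the subsample $I_k^c$ is $\lambda_n\sqrt{n/|I_k^c|}\in[\lambda_n,\lambda_n/\sqrt{c_D}]$. Since $\lambda_n\to0$ and $n\lambda_n\to\infty$, the grid contains a non-random $\lambda^\circ$ with $2\le\sqrt{c_D}\,\lambda^\circ/\lambda_n\le2/a$. Theorem 3.1, applied to $I_k^c$, gives $\|\delta_{k,\lambda^\circ}\|_2\lesssim_{\mathrm P}u_n$ and $\mathcal E(\delta_{k,\lambda^\circ})\lesssim_{\mathrm P}u_n^2$.

Let $\bar\delta_{k,\lambda}$ be the radial projection of $\delta_{k,\lambda}$ onto $\{\|\delta\|_2\le c_L\}$. With $0/0:=0$, define
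$$G_k(\delta):=\mathbb E_{I_k}[m(X_i^\top(\theta_0+\delta),Y_i)-m(X_i^\top\theta_0,Y_i)],\qquad Q:=\max_{k,\lambda}\frac{|G_k(\bar\delta_{k,\lambda})-\mathcal E(\bar\delta_{k,\lambda})|}{\|\bar\delta_{k,\lambda}\|_2}.$$
Conditioning on $I_k^c$ and using Assumption 3.3.2, we get $\mathrm E[Q^2]\le C|\Lambda_n|/n\lesssim v_n^2$. In particular, $G_k(\delta_{k,\lambda^\circ})\le O_{\mathrm P}(v_n^2)$, and $Q\le c_Mc_L$ wpa1.

On the latter event, $\bar\delta_{k,\lambda}\ne\delta_{k,\lambda}$ implies $G_k(\bar\delta_{k,\lambda})\ge c_Mc_L^2-Qc_L\ge0$. As $G_k$ is convex and $G_k(0)=0$, it follows that, for all $k$ and $\lambda$,
$$G_k(\delta_{k,\lambda})\ge G_k(\bar\delta_{k,\lambda})\ge\frac{c_M}2\|\bar\delta_{k,\lambda}\|_2^2-\frac{Q^2}{2c_M}.$$
The sum $\sum_k|I_k|G_k(\delta_{k,\lambda})$ is no larger at $\widehat\lambda^{\rm cv}$ than at $\lambda^\circ$. Since $|I_k|\ge c_Dn$, this gives $\max_k\|\bar\delta_{k,\widehat\lambda^{\rm cv}}\|_2\lesssim_{\mathrm P}v_n$. As $v_n\to0$, these projections are inactive wpa1. ∎

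*Proof of Lemma B.5.* Let $R$ and $\widehat R$ be the correlation matrices of $\Sigma$ and $\widehat\Sigma$, and let $\widehat\sigma_j^2:=\widehat\Sigma_{jj}$. For $\gamma:=C\varrho\le1/2$, we have $|\widehat\sigma_j/\sigma_j-1|\le\gamma$ and $|\widehat R_{jl}-R_{jl}|\le\gamma/2$. The union bound and (3.1) give $\widehat t\le(1+\gamma)t_n$.

For the lower bound, (B.2) shows that $R\preceq\Gamma I_p$, where $\Gamma:=C_L^2/c_U^2$. Hence $\sum_lR_{jl}^2\le\Gamma$, and each $j$ has at most $4\Gamma-4$ indices $l\ne j$ with $R_{jl}>1/2$. Greedy coloring splits the coordinates into at most $4\Gamma$ classes, within each of which $R_{jl}\le1/2$ for $j\ne l$.

Fix a class $J$. Within it, $\widehat R_{jl}\le(1-\gamma)R_{jl}+\gamma$. We compare with a vector that has a common factor, a standard device (see, e.g., Lopes and Yao, 2018). Let $Z\sim\mathrm N(0,R)$ and $Z_0\sim\mathrm N(0,1)$ be independent, and put $t':=(1-\gamma)^{-3/2}\,\widehat t$. Then
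$$\begin{aligned}\alpha&\ge\mathrm P\big(\sqrt{1-\gamma}\,Z_j+\sqrt\gamma\,Z_0>\widehat t/\widehat\sigma_j\text{ for some }j\in J\big)\\&\ge\tfrac12\,\mathrm P\big(Z_j>t'/\sigma_j\text{ for some }j\in J\big)\\&\ge\tfrac12\Big(1-\exp\Big(-\Gamma^{-1}\sum_{j\in J}\bar\Phi(t'/\sigma_j)\Big)\Big).\end{aligned}$$
The first line uses Theorem C.1(a). The second restricts to $Z_0\ge0$. The third uses Theorem C.1(b) with indicator functions.

Since $\alpha\le1/4$, we obtain $\sum_{j\in J}\bar\Phi(t'/\sigma_j)\le4\Gamma\alpha$. Summing over the classes gives $\sum_j\bar\Phi(t'/\sigma_j)\le16\Gamma^2\alpha$. If $t'<t_n$, then (B.11) and (3.1) yield
$$16\Gamma^2\alpha\ge\frac\alpha2\exp\Big(\frac{t_n^2-t'^2}{2C_L^2}\Big).$$
In every case, therefore, $t'^2\ge t_n^2-C$. As $t_n^2\asymp\zeta_n$, this gives $t'/t_n\ge1-C/\zeta_n$, and the claim follows. ∎

## C Fundamental Tools

### C.1 Maximal Inequalities

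Let $Z_1,\dots,Z_n$ be i.i.d. in $[0,\infty)^N$, with $N\ge2$. By Chernozhukov et al. (2015, Lemma 9), for a universal constant $C$,
$$\mathrm E\big[\max_j\mathbb E_n[Z_{i,j}]\big]\le C\Big(\max_j\mathrm E[Z_{1,j}]+\frac{\ln N}n\,\mathrm E\big[\max_{i,j}Z_{i,j}\big]\Big).\tag{C.1}$$
For independent Rademacher signs $\varepsilon_i$ and real numbers $a_{i,j}$, the sub-Gaussian maximal inequality reads
$$\mathrm E\big[\max_{j\le N}|\mathbb E_n[\varepsilon_ia_{i,j}]|\big]\le\sqrt{2\ln(2N)/n}\;\max_j\mathbb E_n[a_{i,j}^2]^{1/2}.\tag{C.2}$$

**Lemma C.1 (Contraction).** *Let $\phi:\mathbb R\to\mathbb R$ depend on $(X,Y)$, vanish at zero, and be Lipschitz with constant $H=H(X,Y)$. Then*
$$\mathrm E\Big[\sup_{\|\delta\|_1\le R}|(\mathbb E_n-\mathrm E)[\phi_i(X_i^\top\delta)]|\Big]\le CR\eta_n\Big(\max_j\mathrm E[H^2X_j^2]+\eta_n^2\,\mathrm E\big[\max_i\|H_iX_i\|_\infty^2\big]\Big)^{1/2}.$$

*Proof.* Symmetrize, and apply the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) to the 1-Lipschitz maps $t\mapsto\phi_i(t/H_i)$. Terms with $H_i=0$ vanish. This bounds the left-hand side by $4R\,\mathrm E\|\mathbb E_n[\varepsilon_iH_iX_i]\|_\infty$. Now use (C.2), Jensen's inequality and (C.1). ∎

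### C.2 Gaussian Inequalities

**Theorem C.1 (Comparison and Decoupling).** *Let $Z\sim\mathrm N(0,R)$ and $Z'\sim\mathrm N(0,R')$, where $R$ and $R'$ are correlation matrices.*

*(a) If $R_{jl}\le R'_{jl}$ for all $j,l$, then, for all real $x_j$,*
$$\mathrm P(Z_j>x_j\text{ for some }j)\ge\mathrm P(Z_j'>x_j\text{ for some }j).$$

*(b) If $R\preceq\Gamma I$, then, for all measurable $f_j\ge0$,*
$$\mathrm E\Big[\prod_jf_j(Z_j)\Big]\le\prod_j\mathrm E[f_j(Z_j)^\Gamma]^{1/\Gamma}.$$

*Proof.* Part (a) is Slepian's inequality (Ledoux and Talagrand, 1991, Corollary 3.12). Part (b) is the one-dimensional-block case of Theorem 1(i) in Chen et al. (2015). ∎
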